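# CERTIFYING PARALLEL SAMPLING OF WORLD ACTION MODELS VIA MULTISCALE PROBING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel samplers shorten the chain of model evaluations in a World Action Model, but they must decide when an approximate action is accurate enough. The deviation theorem for DASH justifies this decision only if calibrated sensitivities dominate the true ones, which finite calibration cannot establish. We remove that hypothesis. Given any valid Lipschitz bound $M$, however loose, our sampler returns an action within $\varepsilon$ of the $T$-step sequential output with probability $1-\alpha$ over the Gaussian seed and its own randomness. On regular trajectories it stops after $O(\Lambda+\log(Td/\alpha\varepsilon))$ rounds, where $d$ is the dimension and $\Lambda$ is the true total sensitivity, which the sampler is never told. This count does not depend on $M$. Each round uses a dimension-free number of evaluations and Jacobian–vector products, nearly linear in $T$ and growing as $\log\log M$. We prove that the $\log\log M$ dependence is optimal. We also prove that any method valid for every fixed seed, including DASH with certified weights, can need $T/2$ rounds where ours needs $O(\log T)$, under the same limit on parallel queries.

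## 1 INTRODUCTION

A World Action Model (WAM) turns Gaussian noise into a predicted video and an action chunk through $T$ dependent updates. Picard iteration evaluates many of these updates at once (Shih et al., 2023). Stopping it early saves time, but the robot then executes an action whose distance from the sequential output has not been observed.

DASH (Anonymous, 2027) controls this distance by a weighted sum $C_T$ of state changes. Its main result, Theorem 7, gives $\|A_T-A_T^*\|_a\le C_T\le\varepsilon$ when the weights come from valid sensitivity bounds. Its authors point out that their calibrated weights are not certified. Certified bounds can be obtained, for example by multiplying layerwise Lipschitz constants, but they are typically enormous and are compounded over $T$ steps. The user must therefore choose between speed and a valid guarantee.

We obtain both by using the randomness of the seed. Random probes can reveal how the model behaves near a trajectory. The obstacle is that earlier updates might steer the true trajectory into a thin set that probes never hit. We rule this out by testing local linearity on a doubly exponentially decreasing sequence of scales. If the tests are likely to pass, the true state is distributed like a probe down to the finest scale. The loose bound $M$ is needed only below that scale.

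Our contributions are as follows:

- We prove the terminal-action bound without calibration, for every conditioning input, with failure probability $\alpha$. We add a round bound governed by the true sensitivities (Theorem 1).
- We show an exponential separation in rounds from every method that, like Theorem 7, is valid seed by seed, when the number of parallel queries is small relative to the dimension (Theorem 3).
- We show that order $\log\log M$ queries are necessary to save even one round (Theorem 4).

These are query-complexity results in exact arithmetic. Appendix A states their limitations.

## 2 RELATED WORK

**Parallel Sampling.** Picard samplers have polylogarithmic depth under smoothness assumptions (Chen et al., 2024; Gupta et al., 2024; Zhou & Sugiyama, 2024). The factorial convergence estimate we use is classical; see Anari et al. (2026, Lemma 12). Turning such rates into stopping rules requires knowing their constants. Gonzalez et al. (2025) analyze parallel Newton iteration. Its quadratic convergence can offset a loose $M$, but it uses full Jacobians, and the number of rounds still grows with $M$. Kou & Wang (2026) prove round lower bounds for sampling from a target distribution. Our lower bounds concern certifying a trajectory that is easy to approximate.

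**Error Certification.** Liu et al. (2027) extend the DASH bound to intermediate positions, still assuming valid sensitivities. Conformal methods for cached samplers (Puthumanaillam et al., 2026; Wu et al., 2026) rely on calibration and deployment data being exchangeable. Computational shadowing uses a priori derivative bounds (Coomes et al., 1995). Randomized estimators avoid stability constants for linear problems (Dixon, 1983; Smetana et al., 2019), and our invertibility check adapts Dixon's idea. Our local checks are inspired by linearity testing (Blum et al., 1993; Fleming & Yoshida, 2020). The new step is to test across scales that the probes represent the unknown state of a nonlinear recurrence.

## 3 PRELIMINARIES

**Sequential Reference.** Fix the conditioning and a schedule with $T\ge2$ steps. A state $x=(x^v,x^a)\in\mathbb R^d$ has video and action parts. As in DASH, $\|\cdot\|_v$ is the RMS norm and $\|x^a\|_a=\max_j|x^a_j|/\sigma_j$. We use $\|x\|=\max(\|x^v\|_v,\|x^a\|_a)$ and the induced norms on matrices and functionals.

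Let $G_i$ be the $i$th update and $\Delta_i=G_i-\mathrm{id}$. The reference is
$$X_0^*=\xi\sim\mathcal N(0,I),\qquad X_i^*=G_i(X_{i-1}^*),\qquad A_T^*=(X_T^*)^a.$$

**Queries and Rounds.** A query $(i,x,v)$ returns $G_i(x)$ and $J_i(x)v$. Here $J_i$ is a Borel matrix field, such as the one computed by forward-mode differentiation. Our accuracy proof does not require $J_i$ to be the true derivative. A round is a batch of queries chosen from earlier answers. One Picard sweep,
$$y_i^{(k+1)}=y_0+\sum_{j=1}^{i}\Delta_j(y_{j-1}^{(k)}),\qquad y_i^{(0)}=y_0,\tag{1}$$
takes one round.

## 4 METHOD

### 4.1 Problem Formulation

We are given $\varepsilon,\alpha\in(0,1]$ and only the following information about the model.

**Assumption A (Loose bound).** *For a known $M\ge2$, every $G_i$ is $M$-Lipschitz and $\|J_i(x)\|\le M$ for all $x$.*

Put $b=d\max_j\max(\sigma_j,\sigma_j^{-1})$ and $D=3b^3$. Let $g\sim\mathcal N(0,(2b^2)^{-2}I)$, and let $\mathcal U$ be its law conditioned on $\|g\|\le1$. Set
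$$K=\left\lceil\log_{5/4}\log_2\frac{2M^{4T}}{\varepsilon}\right\rceil,\qquad m=\left\lceil\frac{52\log_2T}{\alpha}\right\rceil,\qquad n_0=\left\lceil4\log_2\frac{80TD}{\alpha}\right\rceil.$$

The sampler makes successive attempts with $n=n_0,2n_0,4n_0,\dots$. Each uses fresh randomness and the parameters
$$\delta=2^{-n},\qquad \rho=\delta^6,\qquad N=24n,\qquad t_k=\delta^{(5/4)^k}.$$
It returns the first accepted candidate. One extra query per round advances the sequential sampler, whose output is returned at round $T$ if no attempt has accepted.

### 4.2 Pilot Trajectory from a Perturbed Seed

Draw $\zeta_0\sim\mathcal U$ and put $y_0=\xi-\rho\zeta_0$. Run $2N$ sweeps of (1) and call the result $y_0,\dots,y_T$. The candidate is $y_T^a$. The attempt makes no further use of $\xi$ or $\zeta_0$.

### 4.3 Linearized Frames

For $1\le i<T$, let $\bar J_i=J_i(y_{i-1})$ and $E_i=\bar J_i-I$. Draw independent $P_0,\dots,P_{T-1}\sim\mathcal U$. For $0\le i<T$, start from $W_i^{(0)}=I$ and $u_i^{(0)}=0$, and iterate
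$$W_i^{(k+1)}=I+\sum_{j=1}^{i}E_jW_{j-1}^{(k)},\qquad u_i^{(k+1)}=-\sum_{j=i+1}^{T-1}\big(E_ju_{j-1}^{(k)}+P_j\big).\tag{2}$$
Write $W_i,u_i$ for the $N$th iterates. The frame $W_i$ approximates the response of position $i$ to a change of seed. It is never formed: applying all frames to one vector takes $N$ rounds of at most $T$ queries. The *frame test* requires, for $1\le i<T$,
$$\|(W_i-\bar J_iW_{i-1})P_0\|\le\delta^4,\qquad\|u_i-\bar J_iu_{i-1}-P_i\|\le\delta,\qquad\|u_0\|\le\delta^{-1}.\tag{3}$$

### 4.4 Multiscale Acceptance

Let $r=\lceil3\log_2^3T\rceil$. Fix unit vectors $a_1,\dots,a_T\in\mathbb R^r$ with $|\langle a_i,a_j\rangle|\le1/\log_2T$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

For each scale $0\le k<K$, run $m$ independent batches. A batch draws $2r$ independent copies $g_l,g_l'$ of $g$ and sets
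$$(Z_i,Y_i)=\sum_{l=1}^r a_{il}(g_l,g_l').$$
It skips position $i$ unless $\|Z_i\|,\|Y_i\|\le1$. Otherwise, put $x=y_{i-1}+\rho W_{i-1}Z_i$ and $v=W_{i-1}Y_i$. For $i<T$, the batch requires
$$\begin{aligned}
\|G_i(x)-y_i-\rho W_iZ_i\|&\le\delta^{11},\\
\|J_i(x)v-W_iY_i\|&\le\delta^5,\\
\|G_i(x+\rho t_kv)-G_i(x)-\rho t_kJ_i(x)v\|&\le\delta^9t_k^2.
\end{aligned}\tag{4}$$
For $i=T$, it requires
$$\|G_T(x)^a-y_T^a\|_a\le\varepsilon/2.\tag{5}$$
The attempt accepts if (3) and all batches pass.

By linearity, each batch applies the frames to only $2r$ vectors. All batches and both recursions in (2) run concurrently. An attempt therefore takes $3N+1$ rounds of $O(TKmr)$ queries.

## 5 GUARANTEES

### 5.1 Accuracy and Round Complexity

For $\Lambda\ge0$ and $H\ge1$, call a seed *$(\Lambda,H)$-regular* if its reference trajectory satisfies the following for every $i$.

- **(R1)** $\|\Delta_i(x)-\Delta_i(X_{i-1}^*)\|\le\ell_i\|x-X_{i-1}^*\|$ for all $x$, where $\sum_i\ell_i\le\Lambda$ and $\ell_i\le1/2$ for $i<T$.
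- **(R2)** On the ball of radius $1/H$ about $X_{i-1}^*$, the field $J_i$ is the derivative of $G_i$ and is $H$-Lipschitz. Also, $\|X_i^*-\xi\|\le H$.

The sampler knows none of these constants. They are used only to bound its running time.

**Theorem 1 (Terminal-action deviation without calibration).** *Under Assumption A, the sampler of Section 4 has the following properties.*

1. *Its output $\widehat A$ satisfies $\Pr(\|\widehat A-A_T^*\|_a>\varepsilon)\le\alpha$, over the seed and the sampler's randomness.*
2. *It uses at most $T$ rounds, each with $O\big(\alpha^{-1}T\log^4T\cdot\log(T\log_2(M/\varepsilon))\big)$ queries.*
3. *On every $(\Lambda,H)$-regular seed it surely stops within $O\big(\Lambda+\log\frac{TDH}{\alpha\varepsilon}\big)$ rounds.*

*All implied constants are absolute.*

Part 2 follows from Section 4. Parts 1 and 3 are proved in Appendices D and E. The conditioning is arbitrary, so part 1 also applies to each call in a closed loop, provided each call draws a fresh seed.

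**Corollary 2 (A two-sided certificate for DASH).** *Let $A_T$ be the DASH output on the same seed, with any weights and budget. Put $\widehat C=\|A_T-\widehat A\|_a+\varepsilon$. With probability at least $1-\alpha$,*
$$\|A_T-A_T^*\|_a\le\widehat C\le\|A_T-A_T^*\|_a+2\varepsilon.$$

*Proof.* Apply part 1 and the triangle inequality. □

Thus $\widehat C$ remains valid when calibration fails. When the hypothesis of Theorem 7 does hold, $\widehat C\le C_T+2\varepsilon$ on the same event.

### 5.2 Lower Bounds

**Q1: Could a guarantee for every fixed seed be as fast?**

Call a sampler *seedwise valid* if, for every model satisfying Assumption A and every fixed seed, its error exceeds $\varepsilon$ with probability at most $1/8$. DASH with weights derived from $M$ is seedwise valid by its Theorem 7.

**Theorem 3 (Cost of seedwise validity).** *Take one action coordinate of unit scale and $\nu\ge CT$ video coordinates, where $C$ is a large absolute constant. Let $1\le R<T$ satisfy $(M/4)^{T-R}>2(6T)^R$. For every seedwise valid sampler with at most $\nu/(4T)$ queries per round, there is a linear model on which it takes more than $R$ rounds with probability at least $1/2$. In this model, every seed with $\|\xi^v\|_v\le2$ is $(1,4)$-regular.*

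For example, take $M=48T$, $\nu=T^3$ and $R=\lfloor T/2\rfloor$, with $\varepsilon,\alpha$ fixed and $T$ large. Seedwise validity costs more than $T/2$ rounds. Our sampler respects the same query limit and, with high probability, uses $O(\log T)$ rounds.

**Q2: Could the dependence on $M$ be reduced?**

**Theorem 4 (Optimality of $\log\log M$).** *Let the state be one action coordinate of unit scale, and let $\varepsilon=1$. Suppose a sampler satisfies part 1 of Theorem 1 with $\alpha=1/8$ for all models obeying Assumption A. Suppose also that, whenever all seeds are $(1,1)$-regular, it stops within $T-1$ rounds and $Q\ge1$ total queries with probability at least $3/4$. Then $Q\ge c\log\log M-C\log T$ for absolute constants $c,C>0$.*

For each sufficiently large fixed $T$, Theorem 1 meets these requirements with $O(\log\log M)$ queries as $M\to\infty$. Hence the optimal growth is $\Theta(\log\log M)$.

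## 6 CONCLUSION

The terminal-action guarantee for parallel sampling does not require calibrated sensitivities. A loose Lipschitz bound and the randomness already present in the seed suffice. On regular trajectories, the looseness has no effect on the round bound and an optimal, doubly logarithmic effect on the number of queries.

# APPENDIX

## A LIMITATIONS

The constants are large. The first attempt takes thousands of rounds, so the stated sampler gives no speedup on ten-step schedules, and we report no experiments. It needs Jacobian–vector products and very high precision at the finest scales. Assumption A is global, whereas the DASH hypothesis concerns only visited and reference states. On irregular seeds, the sampler may use all $T$ rounds.

## B NOISE DISTRIBUTION AND NOTATION

We write $\mathrm{TV}$ for total variation distance between laws, or between the laws of random variables. The letters $c,C$ denote absolute constants.

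**Lemma 5 (Shifts and small balls).** *We have $\Pr(\|g\|\le1)\ge3/4$. For $U\sim\mathcal U$ and every $z\in\mathbb R^d$,*
$$\mathrm{TV}(U+z,U)\le D\|z\|,\qquad\mathrm{TV}(\xi+z,\xi)\le D\|z\|.\tag{6}$$
*For a norm-one functional $\phi$, a real number $s$, a nonzero matrix $B$ and $\theta>0$,*
$$\Pr(|\phi(U)-s|\le\theta)\le2D\theta,\qquad\Pr(\|BU\|\le\theta\|B\|)\le2D\theta.\tag{7}$$

*Proof.* We have $b^{-1}\|z\|_2\le\|z\|\le b\|z\|_2$ and $b\ge d$. Hence $\mathbb E\|g\|^2\le1/4$, which gives the first claim. The standard bound $\mathrm{TV}(\xi+z,\xi)\le\|z\|_2/\sqrt{2\pi}$ gives the second half of (6).

For $0\le\lambda\le1$, a change of variables gives $\Pr(\|g\|\le\lambda)\ge\lambda^d\Pr(\|g\|\le1)$. Comparing the truncated densities, for $\|z\|\le1$,
$$\mathrm{TV}(U+z,U)\le\tfrac43\mathrm{TV}(g+z,g)+\Pr(\|U\|>1-\|z\|)\le(2b^3+d)\|z\|.$$
For larger $z$, (6) is trivial.

For (7), choose a unit vector $z$ with $\phi(z)=1$. Apply (6) to the shift $2\theta z$ and the event $\{\phi\le s+\theta\}$. For the matrix statement, choose a norm-one functional $\psi$ with $\|\psi B\|=\|B\|$ and take $\phi=\psi B/\|B\|$. □

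## C FROM LOCAL TESTS TO TOTAL VARIATION

Every attempt has $\delta\le2^{-16}$ and $TD\delta^{1/4}\le1/80$. The next lemma shows that a map passing our tests nearly preserves $\mathcal U$ after smoothing at the finest scale.

**Lemma 6 (Multiscale comparison).** *Let $\Psi:\mathbb R^d\to\mathbb R^d$ and the matrix field $B$ be Borel. Let $Z,Y,U\sim\mathcal U$ be independent. For $0\le k<K$, suppose that with probability at least $1-q_k$,*
$$\begin{gathered}\|\Psi(Z)-Z\|\le\delta^2,\qquad\|B(Z)Y-Y\|\le\delta^2,\\ \|\Psi(Z+t_kY)-\Psi(Z)-t_kB(Z)Y\|\le t_k^2.\end{gathered}\tag{8}$$
*Then*
$$\mathrm{TV}\big(\Psi(Z)+t_{K+1}U,\ Z\big)\le7\sum_{k<K}q_k+18D\delta^{1/4}.$$

*Proof.* Let $\mu_k$ be the law of $\Psi(Z)+t_kU$. Comparing through $Z+t_1U$ and using (6),
$$\mathrm{TV}(\mu_1,\mathcal U)\le q_0+D\delta^2/t_1+Dt_1\le q_0+2D\delta^{1/4}.$$

If $\|B(Z)-I\|>1/2$, then by (7) the second condition in (8) holds with conditional probability at most $4D\delta^2\le1/2$. Therefore $\Pr(\|B(Z)-I\|>1/2)\le2q_k$ for every $k$.

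Fix $k<K$ and $s\in\{t_{k+1},t_{k+2}\}$, and put $R_k=\Psi(Z)+t_kB(Z)Y$. Three applications of (6) give
$$\begin{aligned}
\mathrm{TV}\big(\Psi(Z)+sU,\ \Psi(Z+t_kY)+sU\big)&\le Dt_k,\\
\mathrm{TV}\big(\Psi(Z+t_kY)+sU,\ R_k+sU\big)&\le q_k+Dt_k^2/s,\\
\mathrm{TV}(R_k+sU,\ R_k)&\le2q_k+2Ds/t_k.
\end{aligned}$$
In the first line we condition on $(Y,U)$ and shift $Z$. In the second we condition on $(Z,Y)$ and shift $U$. In the third we condition on $(Z,U)$ and shift $Y$ by $(s/t_k)B(Z)^{-1}U$. This shift has norm at most $2s/t_k$ when $\|B(Z)-I\|\le1/2$.

Since $t_k^{25/16}\le s\le t_k^{5/4}$, the three bounds sum to at most $3q_k+4Dt_k^{1/4}$. Both $\mu_{k+1}$ and $\mu_{k+2}$ are this close to the law of $R_k$, so
$$\mathrm{TV}(\mu_{k+1},\mu_{k+2})\le6q_k+8Dt_k^{1/4}.$$
Consecutive terms $t_k^{1/4}$ have ratio $t_k^{1/16}\le1/2$, so their sum is at most $2\delta^{1/4}$. Summing over $k$ finishes the proof. □

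## D TERMINAL-ACTION DEVIATION BOUND

In the next two lemmas $y_0$ is fixed. This fixes the pilot and the frames.

**Lemma 7 (Invertibility of the frames).** *If some $W_i$ is singular or has $\|W_i^{-1}\|>\delta^{-3}$, then (3) holds with probability at most $2TD\delta$.*

*Proof.* Put $\Pi_i=\bar J_i\cdots\bar J_1$ and $\Pi_0=I$.

First suppose some $\Pi_i$ is singular or has $\|\Pi_i^{-1}\|>\delta^{-2}$. Then there are functionals $\phi_0,\dots,\phi_{T-1}$ with
$$\phi_{j-1}=\phi_j\bar J_j,\qquad\max_{j\ge1}\|\phi_j\|=1,\qquad\|\phi_0\|\le\delta^2.$$
If all $\bar J_j$ are invertible, choose $\phi_0$ attaining the norm of $\Pi_i^{-1}$, put $\phi_j=\phi_0\Pi_j^{-1}$, and normalize. Otherwise, start from a nonzero left null vector at the last singular $\bar J_j$, extend backward by zero and forward by inverses, and normalize.

Since $u_{T-1}=0$, telescoping gives $\sum_{j\ge1}\phi_j(u_j-\bar J_ju_{j-1})=-\phi_0(u_0)$. Thus (3) forces $|\sum_{j\ge1}\phi_j(P_j)|\le T\delta$. Condition on all the $P_j$ except one with $\|\phi_j\|=1$. By (7), the probability is at most $2TD\delta$.

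Now suppose all $\|\Pi_i^{-1}\|\le\delta^{-2}$. We have
$$\Pi_i^{-1}W_i=I+\sum_{j=1}^{i}\Pi_j^{-1}(W_j-\bar J_jW_{j-1}).$$
If every $\|W_j-\bar J_jW_{j-1}\|$ were at most $\delta^3$, the sum would have norm at most $T\delta\le1/2$. This would give $\|W_i^{-1}\|\le2\delta^{-2}\le\delta^{-3}$ for all $i$, contrary to the hypothesis. So one of these norms exceeds $\delta^3$. By (7), the first condition in (3) then holds with probability at most $2D\delta$. □

Let $q_{ik}$ be the probability that position $i$ fails at scale $k$, given that it is not skipped. Under this conditioning, $Z_i$ and $Y_i$ are independent with law $\mathcal U$.

**Lemma 8 (Detection).** *With $S=\min(1,\sum_{i,k}q_{ik})$, all batches pass with probability at most $e^{-mS/10}$.*

*Proof.* Consider one batch at scale $k$. Let $F_i$ be the event that position $i$ fails, and let $\mu=\sum_i\Pr(F_i)$. Lemma 5 gives $\mu\ge\frac12\sum_iq_{ik}$.

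We use Gaussian hypercontractivity (O'Donnell, 2014, §11.1). If standard Gaussian vectors $X,X'$ have coordinatewise correlation $\beta'$ with $|\beta'|\le\beta\le1$, then
$$\Pr(X\in A,\ X'\in A')\le\big[\Pr(X\in A)\Pr(X'\in A')\big]^{1/(1+\beta)}.$$
Apply this to $(Z_i,Y_i)$ and $(Z_j,Y_j)$ with $\beta=1/\log_2T$. By Hölder's inequality and $T^\beta=2$,
$$\sum_{i\ne j}\Pr(F_i\cap F_j)\le\Big(\sum_i\Pr(F_i)^{1/(1+\beta)}\Big)^2\le4\mu^{2/(1+\beta)}\le4\max(\mu,\mu^2).$$
The second-moment inequality now gives
$$\Pr\Big(\bigcup_iF_i\Big)\ge\tfrac15\min(1,\mu)\ge\tfrac1{10}\min\Big(1,\sum_iq_{ik}\Big).$$
Multiply the passing probabilities of the independent batches. □

**Proof of Theorem 1, part 1.** We first bound the probability that a given attempt accepts an inaccurate candidate.

By (6), the law of $(y_0,\zeta_0)$ is within $D\rho$ of $\mathcal N(0,I)\otimes\mathcal U$. We work under this product law, with $\xi=y_0+\rho\zeta_0$, and condition on $y_0$. Acceptance then depends only on the probes, while accuracy depends only on $\zeta_0$. The two events are therefore conditionally independent.

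If Lemma 7 applies, acceptance has probability at most $2TD\delta$. Otherwise, for $1\le i<T$, define
$$\begin{aligned}\Psi_i(z)&=\rho^{-1}W_i^{-1}\big(G_i(y_{i-1}+\rho W_{i-1}z)-y_i\big),\\ B_i(z)&=W_i^{-1}J_i(y_{i-1}+\rho W_{i-1}z)W_{i-1}.\end{aligned}$$
Since $\|W_i^{-1}\|\le\delta^{-3}$ and $\rho=\delta^6$, the conditions (4) imply (8) for $(\Psi_i,B_i)$.

For the analysis only, draw independent $U_i\sim\mathcal U$ and set
$$\zeta_i=\Psi_i(\zeta_{i-1})+t_{K+1}U_i,\qquad\widetilde X_i=y_i+\rho W_i\zeta_i.$$
Markov kernels do not increase total variation, so Lemma 6 yields
$$\mathrm{TV}(\zeta_{T-1},\mathcal U)\le7\sum_{i<T}\sum_kq_{ik}+18TD\delta^{1/4}.$$
Test (5) fails under $\mathcal U$ with probability $q_{T0}$. Consequently,
$$\Pr\big(\|G_T(\widetilde X_{T-1})^a-y_T^a\|_a>\varepsilon/2\big)\le7S+18TD\delta^{1/4}.\tag{9}$$

Next, $\widetilde X_0=\xi$ and $\widetilde X_i=G_i(\widetilde X_{i-1})+\rho t_{K+1}W_iU_i$. Expanding (2) gives
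$$\|W_i\|\le\prod_{j\le i}(1+\|E_j\|)\le(M+2)^T\le M^{2T}.$$
Assumption A and the choice of $K$ therefore give
$$\|G_T(\widetilde X_{T-1})-X_T^*\|\le TM^{3T}t_{K+1}\le M^{4T}t_{K+1}\le\varepsilon/2.$$
Hence the right side of (9) also bounds the conditional probability that the candidate is inaccurate.

By conditional independence and Lemma 8, inaccurate acceptance has conditional probability at most
$$7Se^{-mS/10}+18TD\delta^{1/4}\le26/m+18TD\delta^{1/4}.$$
This also covers the case of Lemma 7. Averaging over $y_0$ and returning to the original law gives $26/m+19TD\delta^{1/4}$.

At most $\log_2T$ attempts finish by round $T$, and their values of $\delta^{1/4}$ sum to at most $\alpha/(40TD)$. A union bound gives total probability at most $\alpha$. The sequential fallback is exact. □

**Scope of the guarantee.** The model and conditioning are fixed before the seed is drawn. The probability is not conditional on a particular seed or on early acceptance. Theorem 3 shows that averaging over the seed is essential.

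## E PROGRESS GUARANTEE

**Proof of Theorem 1, part 3.** Write $x\lesssim z$ for $x\le(THe^\Lambda)^Cz$. We show that an attempt surely accepts once $\delta\le\varepsilon(THe^\Lambda)^{-C'}$, for a large absolute constant $C'$. Doubling $n$ then gives the round bound.

Put $\ell_i'=\ell_i+1/(10T)$ and $\Lambda'=\Lambda+1/10$. Let $\mathcal B_i$ be the ball of radius $1/(10TH)$ about $X_{i-1}^*$. By (R1) and (R2), $\|J_i-I\|\le\ell_i'$ on $\mathcal B_i$, so $\Delta_i$ is $\ell_i'$-Lipschitz there. Also,
$$(\Lambda')^N/N!\le2^{-N}e^{2\Lambda'}\lesssim\delta^{12}.$$

*Pilot.* The errors $e_i^{(k)}=\|y_i^{(k)}-X_i^*\|$ satisfy
$$e_i^{(0)}\le\rho+H,\qquad e_i^{(k+1)}\le\rho+\sum_{j\le i}\ell_je_{j-1}^{(k)}.$$
Unrolling produces products over strictly decreasing indices, so $e_i^{(k)}\le\rho e^\Lambda+H\Lambda^k/k!$. For $k\ge N$ this is $\lesssim\rho$, and hence $y_{i-1}^{(k)}\in\mathcal B_i$.

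From sweep $N$ onward, successive differences obey the same recursion with $\ell_j'$ and without the term $\rho$. Thus $\max_i\|y_i^{(2N+1)}-y_i^{(2N)}\|\lesssim\delta^{12}$. Subtracting adjacent rows of (1) gives
$$\|G_i(y_{i-1})-y_i\|\lesssim\delta^{12}.\tag{10}$$

*Frames.* We now have $\|E_i\|\le\ell_i'$. The same argument applied to (2) gives
$$\|W_i\|\le e^{\Lambda'},\qquad\|W_i-\bar J_iW_{i-1}\|\lesssim\delta^{12}.\tag{11}$$

In the recursion for $u$, indices may repeat. Therefore $\|u_i^{(k+1)}-u_i^{(k)}\|\le Th_k$, where $h_k$ is the complete homogeneous symmetric polynomial of degree $k$ in $\ell_1',\dots,\ell_{T-1}'$. These numbers are at most $0.55$, and $(1-z)^{-1}\le e^{6z}$ on $[0,5/6]$. Hence
$$\sum_k(3/2)^kh_k=\prod_{i<T}\big(1-\tfrac32\ell_i'\big)^{-1}\le e^{9\Lambda'}.$$
Since $(2/3)^N\le\delta^{12}$, we obtain $\|u_0\|\lesssim1$ and $\|u_i-\bar J_iu_{i-1}-P_i\|\lesssim\delta^{12}$. Together with (11), this gives (3).

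*Probes.* Every probe that is not skipped has $\|x-y_{i-1}\|\lesssim\rho$ and $\|v\|\lesssim1$. Both $x$ and $x+\rho t_kv$ thus lie in $\mathcal B_i$. By Taylor's theorem, (10) and (11), the left sides of (4) are respectively
$$\lesssim\delta^{12},\qquad\lesssim\delta^6,\qquad\lesssim\delta^{12}t_k^2,$$
uniformly in $k$. Each has at least one more power of $\delta$ than its threshold. The left side of (5) is $\lesssim\rho$. All tests therefore pass. □

## F LOWER BOUND FOR FIXED SEEDS

The proof uses a hidden chain in the style of Nemirovski (1994), together with Gaussian conditioning as in Simchowitz et al. (2018).

**Proof of Theorem 3.** Let $F_1,\dots,F_T$ be independent $\nu\times\nu$ matrices with independent $\mathcal N(0,1/\nu)$ entries. Define
$$G_i(x)=\big(x^v+F_ix^v/(3T),\ x^a\big).$$
Each $F_i$ has spectral norm at most $3$ except with probability $e^{-\nu/2}$ (Davidson & Szarek, 2001). When all these bounds hold, we may take $\ell_i=1/T$, and seeds with $\|\xi^v\|_v\le2$ are $(1,4)$-regular.

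*The state at position $R$ is hidden.* Run the sampler for $R$ rounds. For $i\le R+1$, let $\mathcal V_i$ be the span of the video parts of all points and directions submitted to $G_i$ in the first $i-1$ rounds. Its dimension is at most $\nu/2$. Let $z_i$ be the RMS distance from $(X_i^*)^v$ to $\mathcal V_{i+1}$. Then $z_0=\|\xi^v\|_v\ge1/2$ except with probability $e^{-c\nu}$.

For $1\le i\le R$, condition on the seed, the sampler's coins, all $F_j$ with $j\ne i$, and the first $i-1$ rounds. This fixes $X_{i-1}^*$, $\mathcal V_i$ and $\mathcal V_{i+1}$. The restriction of $F_i$ to $\mathcal V_i^\perp$ retains its Gaussian law. Projecting onto $\mathcal V_{i+1}^\perp$ shows that $z_i^2$ stochastically dominates
$$\frac{z_{i-1}^2}{9T^2\nu}\,\chi^2_{\lceil\nu/2\rceil}.$$
So $z_i>z_{i-1}/(6T)$ except with probability $e^{-c\nu}$. It follows that $z_R>r_R:=\frac12(6T)^{-R}$ except with probability $Te^{-c\nu}$.

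*A second model gives the same answers.* Put $c_R=(X_R^*)^v$. For $R<j\le T$, let
$$r_j=(M/4)r_{j-1},\qquad\psi_j(x)=\big(1-\|x^v-c_{j-1}\|_v/r_{j-1}\big)_+.$$
For $R<j<T$, draw an independent $w_j$ uniformly from the RMS ball of radius $2r_j$. Add $w_j\psi_j$ to the video part of $G_j$, and put $c_j=(I+F_j/(3T))c_{j-1}+w_j$. Finally, add $2r_T\psi_T$ to the action part of $G_T$.

Let $J_i$ be the derivative where it exists and zero elsewhere. When the norm bounds hold, the new model satisfies Assumption A, since $2+M/2\le M$. Its reference passes through every $c_j$, so its terminal action differs from the original by $2r_T>2$.

The original run is independent of the $w_j$. For $R<j<T$, each of its queries lies within $r_j$ of $c_j$ with probability at most $2^{-\nu}$, by comparing volumes. Together with $z_R>r_R$, this shows that the norm bounds hold and the two runs agree through round $R$, except with probability $1/100$.

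If the sampler stops during such a common run, its output is inaccurate for at least one model. Apply seedwise validity to both models, conditionally on $\xi$, the $F_i$ and the $w_j$. The probability of stopping by round $R$ is at most $1/4+1/100$. Averaging gives matrices that obey the norm bounds and for which this probability is below $1/2$. □

## G LOWER BOUND ON THE NUMBER OF QUERIES

**Proof of Theorem 4.** Truncate the sampler at $T-1$ rounds and $Q$ queries. Let $s_1=1/(C_0^TQ)$ for a large absolute constant $C_0$, and let $s_{k+1}=s_k^9$. We derive a contradiction from $M\ge s_{10Q}^{-7}$. This proves $\log\log M=O(Q+\log T)$. As before, $J_i$ is the derivative where it exists and zero elsewhere.

A *comb* with parameter $s$ and cell length $\lambda$ is built on a grid of spacing $\lambda$ with an independent uniform offset. On each cell it equals a height in $[0,s^5]$ times a smooth cutoff with values in $[0,1]$. The cutoff vanishes near the endpoints. It equals one on the *plateau* obtained by removing length $s\lambda$ from each end. The first two derivatives of the comb are $O(s^4/\lambda)$ and $O(s^3/\lambda^2)$.

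*Model 0: a smooth model.* Let $G_T=\mathrm{id}$. For $i<T$, let $G_i$ be the identity plus $10Q$ independent combs. The $k$th comb has parameter and cell length $s_k$, with independent uniform heights. All seeds are $(1,1)$-regular, and $|A_T^*-\xi|\le1/10$. Let $\mathcal E$ be the event that the sampler stops in time with output at most $\xi+3/2$. The hypotheses give $\Pr_0(\mathcal E)\ge5/8$.

A *$k$-collision* is a pair of queries to the same map at distance in $(s_k^8,2s_k]$. It forces a gap in $(s_k^8/Q,2s_k]$ between two neighboring queries to that map. These ranges are disjoint, and there are fewer than $Q$ gaps in total. So some $k\le10Q$ has collision probability at most $1/10$.

Fix this $k$, and write $s=s_k$ and $a=s^5$. Let $\Phi_i$ be $G_i$ without its $k$th comb. Then $1/2\le\Phi_i'\le2$.

*Model 1: concentration at scale $k$.* For $1<i<T$, replace the $k$th comb by one with parameter $s$, cell length $s^6$ and independent uniform heights. For $i=1$, use parameter $s$ and cell length $s^7$. Give the cell centered at $x$ the height
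$$\big(\Theta_{\lfloor x/s\rfloor}-\Phi_1(x)\big)\bmod a,$$
where the $\Theta_j$ are independent and uniform on $[0,a)$.

We compare both models with an ideal oracle. For $i<T$, it returns the value $\Phi_i(x)+h$ and the derivative $\Phi_i'(x)$. It reuses $h$ from an earlier query to that map within distance $s^8$, and otherwise draws a fresh uniform height. It answers queries to $G_T$ with the identity.

Either model can be coupled to this oracle until a $k$-collision occurs or some query has its $s^8$-neighborhood not contained in a plateau. Indeed, before then, nearby queries share a height, and queries more than $2s$ apart see independent uniform heights. The ideal run is independent of the grid offsets, so the second event has probability $O(Qs)$. Hence
$$\Pr\nolimits_1(\mathcal E)\ge5/8-1/10-O(Qs).\tag{12}$$

*The reference follows a sparse set.* Let $h_i(x)$ be the height of the new comb's cell containing $x$. Define
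$$S_1=\{\Phi_1(x)+h_1(x):x\text{ a cell center}\},\qquad S_i=\{\Phi_i(p)+h_i(p):p\in S_{i-1}\}.$$
Except with probability $2s$, the seed lies on a plateau, and then $X_1^*$ is within $s^7$ of $S_1$. Suppose $X_{i-1}^*$ is within $2^{i-1}s^7$ of some $p\in S_{i-1}$. The next offset is independent, so both points lie on one plateau except with probability $O(2^is)$. In that case $X_i^*$ is within $2^is^7$ of $S_i$. Therefore
$$\Pr\nolimits_1\big(\operatorname{dist}(X_{T-1}^*,S_{T-1})>s^6/2\big)\le C^Ts.\tag{13}$$

Points of $S_i$ in an interval of length $L$ come from points in an interval of length $2(L+a)$. On any given interval of length at most $10\cdot2^Ta$, the set $S_1$ lies in two lattices $\Theta_j+a\mathbb Z$, with indices determined by the interval and $\Phi_1$. Hence each $S_i$ has at most $C^T$ points in any interval of length $8a$.

*The queries miss this set.* Let $\mathcal H_i$ be the event that some query to $G_{i+1}$ in the first $i$ rounds lies within $s^6$ of $S_i$. First-round queries are independent of the $\Theta_j$, so $\Pr_1(\mathcal H_1)\le4Qs$.

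For $1<i<T$, condition on the first $i-1$ rounds and on all randomness except the heights $h_i$. This fixes $S_{i-1}$ and all queries through round $i$. Outside $\mathcal H_{i-1}$, no cell of this comb meeting $S_{i-1}$ has been queried, so those heights remain uniform. For a query $x$, at most $C^T$ points $p\in S_{i-1}$ satisfy $|\Phi_i(p)-x|\le2a$. Each lands within $s^6$ of $x$ with probability at most $2s^6/a=2s$. Summing over queries and positions, and enlarging $C$, gives
$$\Pr\nolimits_1(\mathcal H_{T-1})\le C^TQs.\tag{14}$$

*Model 2: a hidden change of action.* Modify Model 1 by setting
$$G_T(x)=x+3\min\Big\{1,\ \big(2-2s^{-6}\operatorname{dist}(x,S_{T-1})\big)_+\Big\}.$$
All its maps are $s^{-7}$-Lipschitz, so Assumption A holds. Outside $\mathcal H_{T-1}$, the sampler sees the same answers as in Model 1. All increments are nonnegative, so $A_T^*\ge\xi+3$ outside the event in (13).

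By (12)–(14), the error exceeds $1$ with probability at least $5/8-1/10-C^TQs$. This is greater than $1/8$ when $C_0$ is large. Model 2 is independent of the seed, so some fixed realization of it violates the accuracy hypothesis. □
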